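# Reconstructing trimmed extremes when the max-domain of attraction is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier tests for extremes set the $k_0$ largest observations aside and judge them against the next $k-k_0$. For Pareto data, the retained observations can reproduce the null law of the trimmed ones exactly. We ask how well this can be done when location, scale and extreme value index are all unknown. It can never be done exactly. If the index ranges over an interval around zero, the smallest total variation error is $\exp\{-\Theta((k-k_0)/k^{2/3})\}$, uniformly in $2\le k_0\le k-2$. If the index is bounded away from zero and $k_0$ is fixed, the error is exponentially small in $k$. The construction uses a location invariant version of the trimmed Hill statistic. We find its finite sample law in closed form, for every real index and every amount of trimming.

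## 1 Introduction

A test for extreme outliers has to put the suspect observations aside, and then infer from the others how the top of a clean sample would have looked. Bhattacharya, Kallitsis and Stoev (2019) do this for heavy tails. Write $X_1>X_2>\cdots$ for the ordered observations and $V_j=j\log(X_j/X_{j+1})$. Their tool is the trimmed Hill statistic
$$H_{k_0,k}=\frac1d\sum_{j=k_0+1}^kV_j,\qquad d=k-k_0 .$$
For Pareto data with extreme value index $\xi>0$, the $V_j$ are independent exponentials with mean $\xi$. Hence $H_{k_0,k}$ has an exact gamma law. Moreover, trimming can be undone: any $m$ retained $V_j$ have the same law as $V_1,\dots,V_m$, whatever $\xi$ is.

Bhattacharya and Beirlant (2019) carry the test over to all $\xi\in\mathbb R$. They estimate $\xi$ from the trimmed sample and insert the estimate in an approximate null law. Their Tables 1–3 show that the type 1 error is sensitive to this step. This raises a question. *How accurately can the null law of the trimmed observations be reproduced from the retained ones, by any method at all?*

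We work in the model common to all max-domains of attraction,
$$X_j-X_{k+1}=a_k\,\frac{\exp\big(\xi\sum_{i=j}^kZ_i/i\big)-1}{\xi},\qquad 1\le j\le k. \tag{1.1}$$
Here $Z_1,Z_2,\dots$ are independent standard exponentials, $a_k>0$ is a scale factor, and $\xi=0$ is read as a limit. Equivalently, the scaled excesses over $X_{k+1}$ form an ordered sample of size $k$ from $\bar F(y)=(1+\xi y)^{-1/\xi}$. The model is exact for generalized Pareto data. It is also the limit law of the $k+1$ largest observations from any distribution in a max-domain of attraction (de Haan and Ferreira, 2006, Section 2.1).

Since location and scale are unknown, we consider the *shape* of a tuple, that is, the tuple up to increasing affine maps. Let $P_\xi^{k_0,k}$ be the law of the shape of $(X_{k_0+1},\dots,X_{k+1})$, where always $d\ge2$. Fix $m\ge2$ and a compact interval $\Xi$ of positive length. The *reconstruction error* is Le Cam's deficiency
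$$\delta_{k_0,k}=\inf_{\mathcal K}\ \sup_{\xi\in\Xi}\ \big\|\mathcal KP_\xi^{k_0,k}-P_\xi^{0,m}\big\| . \tag{1.2}$$
The infimum is over Markov kernels not depending on $\xi$, and $\|\cdot\|$ is the $L^1$ norm. Thus $\delta_{k_0,k}$ is the best accuracy with which the trimmed sample can simulate the shape of the $m+1$ largest observations, and with it every invariant outlier statistic based on them.

In this paper we show that, when $\Xi$ contains a neighbourhood of $0$,
$$\log(1/\delta_{k_0,k})\asymp k^{1/3}\qquad\text{uniformly in }2\le k_0\le k/2,\ \text{as }k\to\infty .$$
In this sense trimming two observations costs as much as trimming half of them. We also obtain the order for all larger $k_0$. The cube root is the price of not knowing the domain of attraction: for fixed $k_0$ it disappears when $\Xi$ excludes $0$.

Earlier work on missing or censored extremes concerns estimation, by asymptotic or numerical methods; see Zou, Davis and Samorodnitsky (2020) and Wang and Xiao (2022). Deficiencies between models based on order statistics are treated in Reiss (1989), but we know of no result on (1.2). The estimator used below is the average of the "elemental" estimators of McRobie (2013) over the retained ranks, and its unbiasedness is due to him. Its three-point case is the Pickands kernel of Oorschot, Segers and Zhou (2023), who prove asymptotic normality of the associated extreme U-statistics and evaluate the variance by simulation. Neither paper gives the distribution.

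Section 2 states the results and the reconstruction algorithm. Section 3 evaluates the exact variance at the tuning values of four published case studies. All proofs are in the Appendix.

## 2 Trimming under extreme value conditions

### 2.1 On the distribution of an invariant trimmed Hill statistic

Replace each retained observation by the product of its distances to the other retained ones, and form the weighted log-spacings of these products:
$$\Pi_j=\prod_{\substack{k_0<i\le k+1\\ i\ne j}}|X_j-X_i|,\qquad D_{k_0,k}=\sum_{j=k_0+1}^kj\log\frac{\Pi_j}{\Pi_{j+1}},\qquad \hat\xi_{k_0,k}=\binom d2^{-1}D_{k_0,k}.$$
These last two statistics depend only on the shape. We compare them with
$$H^\circ_{k_0,k}=\frac\xi d\sum_{j=k_0+1}^kZ_j,$$
which equals $H_{k_0,k}$ for Pareto data and is unobservable in general.

Let $N_1,N_2,\dots$ be independent of each other and of the $Z_j$, with
$$\mathbb Ee^{tN_l}=\frac{\Gamma(1-lt)\,\Gamma(1+(l+1)t)}{\Gamma(1+t)},\qquad -\frac1{l+1}<t<\frac1l. \tag{2.1}$$
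One may take $N_l=-\log(Z^lS)$, with $Z$ standard exponential and $S$ an independent standard positive stable variable of index $1/(l+1)$.

**Theorem 2.1.** *For every $\xi\in\mathbb R$ and $0\le k_0\le k-2$,*
$$\big(D_{k_0,k},\ dH^\circ_{k_0,k}\big)\stackrel d=\Big(\xi\sum_{j=1}^{d-1}jZ_j+\sum_{l=k_0+1}^{k-1}N_l,\ \ \xi\sum_{j=1}^dZ_j\Big).$$

The first sum depends only on the number of retained observations. The second depends on their ranks, but not on $\xi$. By (2.1), $N_l$ has mean $0$ and variance $\pi^2l(l+1)/3$, which gives the following.

**Corollary 2.2.** *The estimator $\hat\xi_{k_0,k}$ is unbiased, and*
$$\operatorname{Var}\hat\xi_{k_0,k}=\frac{2(2d-1)}{3d(d-1)}\,\xi^2+\frac{4\pi^2}9\,\frac{k^3-k-k_0(k_0+1)(k_0+2)}{d^2(d-1)^2}. \tag{2.2}$$

**Remark 2.1.** The law in Theorem 2.1 is continuous and stochastically increasing in $\xi$. Inverting it gives exact confidence intervals that ignore the values of the $k_0$ largest observations. The estimator is not efficient. For $k_0=o(k)$ its variance is asymptotic to $\frac43(\xi^2+\pi^2/3)/k$, against $(1+\xi)^2/k$ for maximum likelihood when $\xi>-1/2$.

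**Remark 2.2.** For $k_0=0$, the marginal law of $D_{0,k}$ can be read off from the integral of Selberg (1944). Trimming makes the exponents of the differences unequal, and a different integral is needed. It is given in Proposition A.1, which we have not found in the literature.

### 2.2 On the reconstruction error

In the next result, $c$ and $C$ are positive constants that depend only on $m$ and $\Xi$, unless stated otherwise.

**Theorem 2.3.**

1. *For every $k_0\ge1$ and every $k$, we have $\delta_{k_0,k}>0$.*
2. *For all $1\le k_0\le k-2$,*
$$\delta_{k_0,k}\le C\exp\{-c\,(k-k_0)/k^{2/3}\}.$$
3. *If $\Xi$ contains $0$ and a positive number, then for all $2\le k_0\le k-2$,*
$$\delta_{k_0,k}\ge c\exp\{-C\,(k-k_0)/k^{2/3}\}.$$
4. *If $0\notin\Xi$, then $\delta_{k_0,k}\le Ce^{-ck}$, with constants that may also depend on $k_0$.*

Part 1 holds however short $\Xi$ is, even inside $(0,\infty)$. Once the location is unknown, no finite number of lower order statistics can replace the maximum. Parts 2 and 3 determine the order of the exponent, and part 4 shows that the cube root comes from the Gumbel case.

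**Remark 2.3.** Simulating from a fitted model is far from optimal. Put $W=D_{0,2}$, so that $W\stackrel d=\xi Z_1+N_1$. Suppose that $\xi=0$ and we simulate from $P^{0,m}_{\tilde\xi}$ for some estimator $\tilde\xi$. Then $\mathbb Ee^{iW}$ is multiplied by $\mathbb E(1-i\tilde\xi)^{-1}$, so the error is at least $c\,\mathbb E\{\tilde\xi^2/(1+\tilde\xi^2)\}$. This is at least of order $1/k$ whenever $\sqrt k\,\tilde\xi$ has a non-degenerate limit.

### 2.3 Algorithm for reconstruction

Given $\xi(Z_1+\dots+Z_m)=s$, the shape of $(X_1,\dots,X_{m+1})$ has a density $q(s,\cdot)$ that does not depend on $\xi$. It is given explicitly in (A.3). Write $q_j=\partial_s^jq/j!$. The following algorithm attains the bound in part 2, with $\nu=\lfloor\varepsilon d/k^{2/3}\rfloor$ for a small constant $\varepsilon$.

**Algorithm 1.**

1. Put $k'=\lfloor k/(2\nu)\rfloor$ and $d'=\lfloor d/(8\nu)\rfloor$. From the ranks $1,\dots,k$, draw $2\nu$ disjoint groups of size $k'$ uniformly at random.
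2. If some group has fewer than $d'$ ranks exceeding $k_0$, return an arbitrary shape.
3. Let $\hat\xi_i$ be the statistic $\hat\xi_{k'-d',k'}$ computed from $X_{k+1}$ and the $d'$ smallest observations of group $i$.
4. Let $\tilde\xi$ be the mean of $\hat\xi_{\nu+1},\dots,\hat\xi_{2\nu}$. Let $e_j$ be the mean of $\prod_{i\in I}(\hat\xi_i-\tilde\xi)$ over the $j$-element subsets $I$ of $\{1,\dots,\nu\}$, with $e_0=1$.
5. Draw an independent Gamma$(m)$ variable $G$ and put
$$\hat q=\sum_{j=0}^\nu e_jG^j\,q_j(\tilde\xi G,\cdot).$$
6. If $\hat q$ is a probability density, return a draw from it. Otherwise return an arbitrary shape.

Estimating the terms of a Taylor expansion around a pilot value by U-statistics is a standard device for reducing bias. Here the resulting estimate must also be a nonnegative density, and this limits the order $\nu$.

## 3 Case studies

The table evaluates (2.2) at $\xi=0$, for the values of $k$ and of the initial trimming used in four case studies of Bhattacharya and Beirlant (2019). It shows the standard deviation of $\hat\xi$ with and without trimming. The last column is the corresponding ratio $\sqrt{k/d}$ for the trimmed Hill statistic in the Pareto model. No data or simulations are used.

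| Data set | $k$ | $k_0$ | Untrimmed | Trimmed | Ratio | Pareto ratio |
|---|---|---|---|---|---|---|
| Toxicity | 200 | 30 | 0.15 | 0.21 | 1.4 | 1.1 |
| Fire claims | 130 | 40 | 0.19 | 0.38 | 2.1 | 1.2 |
| Condroz | 85 | 30 | 0.23 | 0.54 | 2.3 | 1.2 |
| Air quality | 76 | 25 | 0.24 | 0.53 | 2.2 | 1.2 |

## 4 Conclusion

The exact law of the trimmed Hill statistic has a counterpart in every max-domain of attraction. The possibility of undoing the trimming exactly does not. For $k_0\ge2$ and an index of unknown sign, we determined the order of the exponent of the unavoidable error.

For $k_0=1$ we have proved only that the error is positive and obeys the upper bound, and its order remains open. We have not identified the constants in the exponent. All results concern model (1.1), so second order bias is not addressed.

## Appendix

### A.1 Proof of Theorem 2.1

Let $x_1>\dots>x_{d+1}>0$ and put
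$$h_p=\log\frac{x_p}{x_{p+1}},\qquad \Pi_i=\prod_{j\ne i}|x_i-x_j|,\qquad u_p=\log\frac{\Pi_p}{\Pi_{p+1}}\qquad(1\le p\le d).$$
Each $u_p$ is a function of $h\in(0,\infty)^d$.

**Proposition A.1.** *Let $b>0$, $\theta_1,\dots,\theta_d\in(0,1)$ and $\theta_{d+1}=0$. With $\mathrm B$ the beta function,*
$$\int_{(0,\infty)^d}\exp\Big\{-\sum_{p=1}^d\theta_p(u_p+bh_p)\Big\}\,dh=\prod_{j=0}^{d-1}\frac1{b+j}\ \prod_{p=1}^d\mathrm B(\theta_p,1-\theta_{p+1}). \tag{A.1}$$

We take the residues of a rational function as new variables, as Wilson (1962) did in proving Dyson's constant term identity. The integer spectrum in Step 1 is that of the differentiation matrices of Calogero (2001). Steps 2 and 3 find the image of the real domain.

*Proof.* Put $P(z)=\prod_{i=1}^{d+1}(z-x_i)$, $\rho_i=x_i^{-b}/\Pi_i$ and $v_p=u_p+bh_p=\log(\rho_{p+1}/\rho_p)$.

*Step 1: the Jacobian.* Let $A_{ij}=\partial\log\Pi_i/\partial\log x_j$. For $r=0,\dots,d$, the sum $\sum_ix_i^r/P'(x_i)$ is constant, by Lagrange interpolation. Differentiating it with respect to $\log x_j$ shows that $(x_i^r/P'(x_i))_i$ is a left eigenvector of $A$ with eigenvalue $r$.

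By homogeneity, $A\mathbf 1=d\mathbf 1$. The matrix $\partial u/\partial h$ represents $A$ on $\mathbb R^{d+1}/\mathbb R\mathbf 1$, so its eigenvalues are $0,\dots,d-1$. Hence
$$\det(\partial v/\partial h)=\prod_{j=0}^{d-1}(b+j).$$

*Step 2: new coordinates.* Define $\sigma_0=0$ and $\sigma_p=\rho_p-\sigma_{p-1}$ for $1\le p\le d+1$. Since $P'(x_i)=(-1)^{i-1}\Pi_i$,
$$(-1)^{p-1}\sigma_p=\sum_{i\le p}\frac{x_i^{-b}}{P'(x_i)}. \tag{A.2}$$
The right side is the divided difference at $x_1,\dots,x_p$ of the function $x^{-b}\prod_{j>p}(x-x_j)^{-1}$. On $[x_p,x_1]$ the derivatives of this function alternate strictly in sign. Therefore $\sigma_p>0$, and
$$w_p=\frac{\sigma_p}{\rho_{p+1}}=\frac{\sigma_p}{\sigma_p+\sigma_{p+1}}\in(0,1),\qquad 1\le p\le d.$$
With $w_0=0$ we have $e^{-v_p}=w_p/(1-w_{p-1})$. Thus $|\det(\partial v/\partial w)|=\prod_pw_p^{-1}$, and $h\mapsto w$ is a local diffeomorphism from $(0,\infty)^d$ to $(0,1)^d$.

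*Step 3: the map is proper.* Put $x_{d+2}=0$, and let $g_p=x_p-x_{p+1}$ be the length of gap $p$, for $1\le p\le d+1$. Fix $2\le i\le d+1$, and let $\{p,p'\}=\{i-1,i\}$ be the two gaps adjacent to $x_i$, in either order. Let $L$ be the vertical line through the midpoint of gap $p$. By (A.2) and the residue theorem,
$$\frac{\sigma_p}{\rho_i}\le\frac1{2\pi}\int_L\Big(\frac{x_i}{|z|}\Big)^b\prod_{j\ne i,\ j\le d+1}\frac{|x_i-x_j|}{|z-x_j|}\ \frac{|dz|}{|z-x_i|}.$$
On $L$ we have $|z-x_i|\le|z-x_j|$ for all $j\le d+2$, so each ratio $|x_i-x_j|/|z-x_j|$ is at most $2$. When $x_j$ is the other endpoint of gap $p'$, this ratio is also at most $g_{p'}/|z-x_i|$. Consequently
$$\sigma_p/\rho_i\le C(g_{p'}/g_p)^\kappa,$$
where $\kappa=b$ if $p'=d+1$ and $\kappa=1$ otherwise, and $C$ depends only on $b$ and $d$.

The left side is $w_{i-1}$ for $p=i-1$, and $1-w_{i-1}$ for $p=i$. So if $w$ stays in a compact subset of $(0,1)^d$, all ratios of adjacent gaps stay bounded. Then $h$ stays in a compact subset of $(0,\infty)^d$.

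*Step 4: conclusion.* A proper local diffeomorphism from a connected manifold to a simply connected one is a diffeomorphism. Changing variables from $h$ to $w$, the integral becomes
$$\prod_{j=0}^{d-1}\frac1{b+j}\ \prod_{p=1}^d\int_0^1w_p^{\theta_p-1}(1-w_p)^{-\theta_{p+1}}\,dw_p.\qquad\square$$

**Proof of Theorem 2.1.** Let $\xi\ne0$. Put $l_p=k_0+p$ and $h_p=|\xi|Z_{l_p}/l_p$, and take $x$ with these log-spacings. By (1.1), the retained observations are an affine image of $(x_i)$ if $\xi>0$, and of $(1/x_i)$ if $\xi<0$. Inversion replaces $u_p$ by $u_p-(d-1)h_p$. Hence
$$\big(D_{k_0,k},\,dH^\circ_{k_0,k}\big)=\begin{cases}\big(\sum l_pu_p,\ \sum l_ph_p\big),&\xi>0,\\[2pt] \big(\sum l_p\{u_p-(d-1)h_p\},\ -\sum l_ph_p\big),&\xi<0.\end{cases}$$

Take $t>0$ and $t'$ small. Then $\mathbb E\exp(-tD_{k_0,k}-t'dH^\circ_{k_0,k})$ equals $\prod_p(l_p/|\xi|)$ times the integral (A.1), with $\theta_p=tl_p$ for $p\le d$ and
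$$tb=\begin{cases}1/\xi+t',&\xi>0,\\ 1/|\xi|-t'-(d-1)t,&\xi<0.\end{cases}$$
In both cases the numbers $|\xi|t(b+j)$, $0\le j<d$, are a permutation of the numbers $1+\xi(t'+jt)$. Moreover, $\theta_p\mathrm B(\theta_p,1-\theta_{p+1})$ equals $\mathbb Ee^{-tN_{l_p}}$ for $p<d$, and equals $1$ for $p=d$. The Laplace transform is therefore
$$\prod_{j=0}^{d-1}\frac1{1+\xi(t'+jt)}\ \prod_{l=k_0+1}^{k-1}\mathbb Ee^{-tN_l}.$$
Its values on an open set determine the law. The case $\xi=0$ follows by letting $\xi\to0$ in (1.1). $\square$

### A.2 Proof of Theorem 2.3

Represent the shape of $(X_{k_0+1},\dots,X_{k+1})$ by the excesses $y_j\propto X_{k_0+j}-X_{k+1}$, normalised to lie in
$$\Sigma=\Big\{y_1>\dots>y_d>0:\ \sum_jc_jy_j=1\Big\},\qquad c_1=k_0+1,\quad c_2=\dots=c_d=1.$$
Let $Q$ be the uniform law on $\Sigma$, and put $G_d=Z_{k_0+1}+\dots+Z_k$.

**Lemma A.2.** *Given $\xi G_d=s$, the shape has a $Q$-density $q(s,y)$ that does not depend on $\xi$, with $q(0,y)=1$. For each $y$, this density extends holomorphically to the strip $|\operatorname{Im}s|<\pi c_1$. For real $s$ and $|s'-s|\le r<\pi c_1$,*
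$$|q(s',y)|\le\Big(\frac{\pi c_1+r}{\pi c_1-r}\Big)^{2(d-1)}q(s,y).$$

*Proof.* The vector with entries $t_j=G_d^{-1}\sum_{i=k_0+j}^kZ_i/i$ is uniform on $\Sigma$ and independent of $G_d$. For $s=0$ we have $y=t$. For $s\neq0$, (1.1) gives $st_j=\log(1+\tau y_j)$, where $\tau=\tau(s)$ solves
$$S(\tau):=\sum_jc_j\log(1+\tau y_j)=s.$$
Writing the volume element of the vector $st$ in two ways gives
$$|s|^{d-1}\,ds\,dQ(t)=|\tau|^{d-1}\prod_j(1+\tau y_j)^{-1}\,d\tau\,dQ(y).$$
The polynomial $S'(\tau)\prod_j(1+\tau y_j)$ has degree $d-1$, equals $1$ at $0$, and has a zero between any two consecutive points $-1/y_j$. So it equals $\prod_{j<d}(1+\eta_j\tau)$ with $0<\eta_j<y_1$. Hence
$$q(s,y)=\prod_{j=1}^{d-1}\frac{\phi_j(s)}s,\qquad\phi_j(s)=\frac{\tau(s)}{1+\eta_j\tau(s)}. \tag{A.3}$$

In the upper half-plane, $S'=\sum_jc_j/(\tau+1/y_j)$ has negative imaginary part, so $S$ is injective there. At the boundary of the half-plane, either $|\operatorname{Re}S|\to\infty$, or $\operatorname{Im}S$ tends to $0$ or to a value of at least $\pi c_1$. The image meets the strip $0<\operatorname{Im}s<\pi c_1$, and therefore contains it.

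The inverse of $S$ on this strip continues the real function $\tau:\mathbb R\to(-1/y_1,\infty)$. By reflection, $\tau$ and each $\phi_j$ are holomorphic on $|\operatorname{Im}s|<\pi c_1$, and their imaginary parts have the sign of $\operatorname{Im}s$.

It follows that $\phi_j(s)/s$ omits $(-\infty,0]$. Its square root $f$ has positive real part and is positive on $\mathbb R$. The Schwarz lemma on the disc of radius $\pi c_1$ about $s$ gives $|f(s')|\le f(s)(\pi c_1+r)/(\pi c_1-r)$. Taking the product over $j$ completes the proof. $\square$

Iterating the bound shows that $q$ is bounded on compact subsets of the strip, uniformly in $y$.

**Proof of part 1.** Recall that $W=D_{0,2}\stackrel d=\xi Z_1+N_1$. By (2.1) and the duplication formula, $\mathbb P(N_1\le w)=(1+4e^{-w})^{-1/2}$. So
$$\mathbb P_\xi(W\le0)=\mathbb E\psi(\xi Z_1),\qquad\psi(s)=(1+4e^s)^{-1/2}.$$
Suppose that $\delta_{k_0,k}=0$. By weak-star compactness in $L^\infty(Q)$, there is $f:\Sigma\to[0,1]$ with $\mathbb E_\xi f=\mathbb E\psi(\xi Z_1)$ for all $\xi\in\Xi$.

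Put $\beta(s)=\int f\,q(s,\cdot)\,dQ$. This function is bounded on $\mathbb R$. Since $c_1\ge2$, it is holomorphic on $|\operatorname{Im}s|<2\pi$. We have $\mathbb E\beta(\xi G_d)=\mathbb E\psi(\xi Z_1)$ on an interval of values of $\xi$ of one sign. Uniqueness of Laplace transforms gives, on the corresponding half-line,
$$\psi(s)=\Big(\frac{\mathrm d}{\mathrm ds}\Big)^{d-1}\frac{s^{d-1}\beta(s)}{(d-1)!}.$$
So $\psi$ extends holomorphically to $|\operatorname{Im}s|<2\pi$. This is impossible, because $\psi(s)^2(1+4e^s)=1$ fails at $s=-\log4+i\pi$. $\square$

**Proof of part 2.** We may assume $\nu\ge1$. From now on, $q$ is the density of Lemma A.2 for the target block $(X_1,\dots,X_{m+1})$. By the lemma and Cauchy's estimate, there is $A=A(m)\ge1$ such that
$$|q_j(s,y)|\le A\,q(s,y)\qquad(s\in\mathbb R,\ j\ge0). \tag{A.4}$$
Also $\int q_j(s,\cdot)\,dQ=0$ for $j\ge1$. Put $r=1/(4A)$ and $L=1+3/r$.

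*Step 1: the groups.* We have $\nu^2\le\varepsilon^2d$. Hence, for small $\varepsilon$, $d'\ge\max(2,d/(16\nu))$. The number of retained ranks in a group is hypergeometric, with mean at least $d/(4\nu)\ge2d'$. Chernoff's bound applies to it (Hoeffding, 1963). So the algorithm stops at its second line with probability at most $2\nu e^{-d/(32\nu)}\le Ce^{-\nu}$.

We may therefore analyse the algorithm without that line, computing the $\hat\xi_i$ from the complete sample. The groups are then independent generalized Pareto samples of excesses. Thus the $\hat\xi_i$ are independent, with the law given by Theorem 2.1.

*Step 2: exponential moments.* By that theorem, $\hat\xi_i-\xi$ is a sum of $2(d'-1)$ independent centred terms. Put $v=|t|k'/d'^2$. By (2.1) and the boundedness of $\Xi$, each term has cumulant generating function at most $Cv^2$ at $t$, provided that $v$ is small. For $|t|=L\nu$,
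$$v^2\le d'v^2\le CL^2\nu^3k^2/d^3\le CL^2\varepsilon^3.$$
For small $\varepsilon$ it follows that $\mathbb E\exp(L\nu|\hat\xi_i-\xi|)\le e$. With $R=\sum_{i=1}^{2\nu}|\hat\xi_i-\xi|$, we obtain
$$\mathbb E\big[e^{\nu R};\,R>r\big]\le e^{-(L-1)r\nu}\,\mathbb Ee^{L\nu R}\le e^{-\nu}. \tag{A.5}$$

*Step 3: positivity.* Since $\mathbb P(G>\nu)\le Ce^{-\nu/2}$, we may fix $G\le\nu$. We have $\sum_{i\le\nu}|\hat\xi_i-\tilde\xi|\le R$, so Maclaurin's inequality gives $|e_j|G^j\le R^j$. By (A.4), $\hat q$ is a probability density when $R\le r$. In all cases,
$$\|\hat q\|\le A(1+R)^\nu\le Ae^{\nu R}.$$
By (A.5), the law of the output given $G$ is within $Ce^{-\nu}$ of $\mathbb E[\hat q\mid G]$.

*Step 4: bias.* Independence and unbiasedness give $\mathbb E[e_j\mid\tilde\xi]=(\xi-\tilde\xi)^j$. Hence $\mathbb E[\hat q\mid\tilde\xi,G]$ is the Taylor polynomial of degree $\nu$ of $q$ about $\tilde\xi G$, evaluated at $\xi G$. The increment satisfies $|\xi-\tilde\xi|G\le R$.

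By (A.4), this polynomial differs from $q(\xi G,\cdot)$ in norm by at most $2Ar^{\nu+1}$ when $R\le r$, and by at most $1+Ae^{\nu R}$ in all cases. Using (A.5) again,
$$\big\|\mathbb E[\hat q\mid G]-q(\xi G,\cdot)\big\|\le Ce^{-\nu}.$$
The density of $P^{0,m}_\xi$ is $\mathbb Eq(\xi G,\cdot)$. The total error is therefore at most $Ce^{-\nu/2}$. $\square$

**Proof of part 3.** The error increases with $k_0$ and decreases with $k$. By this monotonicity and part 1, it suffices to treat large $k$ and $d\ge k^{2/3}$. Put
$$\omega=C_0\,d/k^{2/3}\ge C_0,$$
where $C_0$ is a large constant. The other constants in Steps 1 and 2 do not depend on $C_0$.

Let $\mathcal K$ be a kernel with error $\delta$, and put $f=\int e^{i\omega W}d\mathcal K$. We regard $f$ as a function of $k$ independent excesses $Y_i$ with survival function $\bar F$. It satisfies $|f|\le1$ and depends only on the $d$ smallest of them. Write $\xi=\zeta/\omega$. For $0<\zeta\le2$, Theorem 2.1 gives
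$$|\mathbb E_\xi f-\varphi(\zeta)|\le\delta,\qquad\varphi(\zeta)=\frac{\mathbb Ee^{i\omega N_1}}{1-i\zeta}.$$
The function $\varphi$ has a pole at $-i$. By (2.1), its residue has modulus
$$|\Gamma(1+2i\omega)|=\Big(\frac{2\pi\omega}{\sinh2\pi\omega}\Big)^{1/2}\ge e^{-\pi\omega}.$$
We show that $\mathbb E_\xi f$ cannot imitate such a pole.

*Step 1: continuation in $\zeta$.* Let
$$\Omega_1=\{|\zeta|\le2,\ \operatorname{Re}\zeta\ge-1/4\},\qquad\Omega_2=\{|\zeta|\le2,\ \operatorname{Re}\zeta\ge1/\omega\}.$$
We construct $\beta_1$, holomorphic near $\Omega_1$, and $\beta_2$, holomorphic near $\Omega_2$, such that for an absolute constant $r_0\in(0,1/4]$:

- (a) $|\beta_1|\le e^{\omega/20}$ on $\Omega_1$;
- (b) $|\beta_2|\le1$ on $\Omega_2$, and $|\beta_2|\le e^{-3.2\omega}$ on $\Omega_2\cap\{|\zeta+i|\le r_0\}$;
- (c) $|\beta_1+\beta_2-\varphi|\le\delta':=\delta+e^{-d/4}$ for real $\zeta\in\Omega_2$.

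For complex $\xi$, put $\lambda(y)=1/(1+\xi y)$ and $\bar F(y)=\exp(-\int_0^y\lambda)$. For $\zeta\in\Omega_1$ and $0\le y\le2\omega$, we have $\operatorname{Re}(1+\xi y)\ge1/2$ and $|1+\xi y|\le5$. Hence
$$\operatorname{Re}\lambda\ge1/50,\qquad|\lambda|-\operatorname{Re}\lambda\le C(\operatorname{Im}\lambda)^2\le Cy^2/\omega^2.$$
For $b\le2\omega$, the law of $\min(Y_1,b)$ continues holomorphically to a complex measure. Since $|\bar F|'=-|\bar F|\operatorname{Re}\lambda$, its total variation is
$$M=\int_0^b|\lambda\bar F|\,dy+|\bar F(b)|=1+\int_0^b(|\lambda|-\operatorname{Re}\lambda)\,|\bar F|\,dy\le1+\frac{C\min(1,b^3)}{\omega^2}.$$

We choose $b$ and an event $\mathcal A$ as follows.

- If $d<k/8$, take $b=4d/k$, and let $\mathcal A$ be the event that at least $d$ of the $Y_i$ are below $b$.
- If $d\ge k/8$, take $b=2\omega$, and let $\mathcal A$ be the event that at most two of the $Y_i$ exceed $b$.

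In both cases $k\min(1,b^3)\le512\,\omega^3/C_0^3$, so that $M^k\le e^{\omega/20}$. Since $k_0\ge2$, in both cases $f\mathbf 1_{\mathcal A}$ is a function of the variables $\min(Y_i,b)$. Thus $\beta_1=\mathbb E_\xi f\mathbf 1_{\mathcal A}$ continues holomorphically and satisfies (a).

If $d<k/8$, take $\beta_2=0$. For $0<\xi\le2/\omega$, the density of $Y_1$ is at least $1/2$ on $[0,1/2]$. The number of $Y_i$ below $b$ is therefore binomial with mean at least $2d$. So $\mathbb P(\mathcal A^c)\le e^{-d/4}$, which gives (c).

If $d\ge k/8$, take $\beta_2=\mathbb E_\xi f\mathbf 1_{\mathcal A^c}$. It is holomorphic for $\operatorname{Re}\zeta>0$, and (c) holds. On $\Omega_2$ we have $|\lambda|\le(|\zeta|/\operatorname{Re}\zeta)\operatorname{Re}\lambda$ for all $y$, whence
$$\vartheta:=\int_b^\infty|\lambda\bar F|\,dy\le2\omega|\bar F(b)|\le2\omega e^{-\omega/25}.$$
On $\mathcal A^c$, at least three excesses exceed $b$. As $k\le\omega^3$,
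$$|\beta_2|\le(k\vartheta)^3(M+\vartheta)^k\le C\omega^{12}e^{\omega/20}\,|\bar F(b)|^3.$$
This is at most $1$ for large $C_0$. Furthermore,
$$|\bar F(b)|=\exp\big\{-\omega\operatorname{Re}\big(\zeta^{-1}\log(1+2\zeta)\big)\big\},$$
and the real part in the exponent equals $\arctan2>1.1$ at $\zeta=-i$. Choose $r_0$ so that it exceeds $1.1$ for $|\zeta+i|\le r_0$. Then (b) follows.

*Step 2: detecting the pole.* We may assume $\delta'\le1$. Put $\Delta=\beta_1+\beta_2-\varphi$, and let $\gamma$ be the circle $|\zeta+i|=r_0$.

On the fixed domain $\{|\zeta|<2,\ \operatorname{Re}\zeta>r_0/16,\ \operatorname{Im}\zeta<0\}$ we have $|\Delta|\le Ce^{\omega/20}$. On the real part of its boundary, $|\Delta|\le\delta'$. The two-constants theorem gives an absolute $\theta>0$ such that
$$|\Delta|\le Ce^{\omega/20}\delta'^{\,\theta}\qquad\text{on }\gamma\cap\{\operatorname{Re}\zeta\ge r_0/8\}. \tag{A.6}$$

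Put $u=(\zeta+i)/r_0$ and $\mu(\zeta)=\exp\{40\omega(u+u^2/4)\}$. On $\gamma$, with $x=\operatorname{Re}u$, we have $\operatorname{Re}(u+u^2/4)=x+x^2/2-1/4$. Consequently:

- $|\mu|\le e^{-4\omega}$ on $\gamma\cap\{\operatorname{Re}\zeta\le r_0/8\}$;
- $|\mu|\le e^{50\omega}$ on all of $\gamma$;
- $|\mu|\le e^{80/r_0}$ on the chord $\operatorname{Re}\zeta=1/\omega$ of $\gamma$, where $\operatorname{Re}(u+u^2/4)\le2\operatorname{Re}u$.

Since $\mu(-i)=1$ and $\beta_1$ is holomorphic inside $\gamma$,
$$2\pi e^{-\pi\omega}\le\Big|\oint_\gamma\mu\,(\varphi-\beta_1)\,d\zeta\Big|.$$
The arc to the left of the chord contributes at most $Ce^{-3.95\omega}$, by (a). On the arc to the right, write $\varphi-\beta_1=\beta_2-\Delta$. The integral of $\mu\beta_2$ can be moved to the chord, and is at most $Ce^{-3.2\omega}$ by (b). The integral of $\mu\Delta$ is at most $Ce^{-3.95\omega}$ over the part with $\operatorname{Re}\zeta\le r_0/8$. Over the rest it is at most $Ce^{51\omega}\delta'^{\,\theta}$, by (A.6). Altogether,
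$$2\pi e^{-\pi\omega}\le Ce^{-3.2\omega}+Ce^{51\omega}\delta'^{\,\theta}.$$
As $3.2>\pi$, for large $C_0$ this forces $\delta'\ge e^{-C_1\omega}$ with an absolute constant $C_1$. Finally, $e^{-d/4}\le\frac12e^{-C_1\omega}$ for large $k$. Hence $\delta\ge\frac12e^{-C_1\omega}$. $\square$

**Proof of part 4.** We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21). Let $I\subset(0,1)$ be a closed interval and let $g:I\to(0,1)$ be real analytic. Then a coin with success probability $g(p)$ can be simulated exactly from independent $p$-coins, and the number of tosses has exponential tails, uniformly in $p\in I$.

Draw $\lfloor k/(k_0+2)\rfloor$ disjoint random groups of $k_0+2$ excesses. The two smallest in each group are always retained. By Theorem 2.1, the groups give independent copies of $\xi Z_1+N$, where $N=N_{k_0+1}$. Their signs are coins with success probability
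$$p(\xi)=\begin{cases}\mathbb P(N>0)+\mathbb E[e^{N/\xi};N\le0],&\xi>0,\\ \mathbb E[1-e^{N/\xi};N>0],&\xi<0.\end{cases}$$
On $\Xi$, this function is real analytic, has positive derivative and takes values in $(0,1)$. Put $\xi_0=\frac12\min_\Xi|\xi|$. Then $\xi_0/|\xi|$ is a real analytic function of $p(\xi)$, so coins with this success probability can be simulated.

Use them to thin an independent Poisson process of rate $1/\xi_0$. The thinned process has rate $1/|\xi|$, so its $m$-th point is distributed as $|\xi|G$ with $G\sim$ Gamma$(m)$. The sign of $\xi$ is known, so we obtain $s\stackrel d=\xi G$. A draw from $q(s,\cdot)$ then has exactly the law $P_\xi^{0,m}$.

The number of simulated coins needed has uniformly exponential tails, and so does the cost of each. The same therefore holds for the total number of tosses. The available coins run out with probability at most $Ce^{-ck}$, and in that case we return an arbitrary shape. $\square$
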